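# Sharp and Distribution-Free Guarantees for Feature Dropout in Neural Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature dropout discourages a neural additive model (NAM) from relying on one feature. Kim et al. proved that, for $k\ge3$ i.i.d. Gaussian features, the accuracy gap between using $k$ features and using one increases with the dropout rate on $[0,\frac12]$. We remove the Gaussian assumption and determine how far this range extends. For arbitrary conditionally independent features and all $k\ge2$, the gap increases up to the rate $(3-\sqrt2)/4$, and this constant is optimal. For symmetric i.i.d. features, we find the optimal range for every $k$. Its endpoint exceeds $\frac12$ for $k\ge4$ and tends to $1-1/e$. In the original Gaussian model, we enlarge the range for every $k\ge3$ and prove that its optimal endpoint tends to $1-1/\sqrt{2\pi e}\approx0.758$. The proofs rest on leave-one-out inequalities for the total variation distance between product measures.

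## 1 Introduction

A neural additive model (NAM) [1] predicts with a sum of one-feature mapping functions, and these functions also serve as its explanation. When several features carry similar information, training may select one of them and ignore the others. The explanation then depends on the random seed.

Kim et al. [2] address this with BayesNAM, which combines Bayesian weights with feature dropout. Their main theorem concerns features that are i.i.d. $\mathcal N(\lambda y,\sigma^2)$ given the label $y$. It states that, for $k\ge3$ and dropout rates $\tau\in[0,\frac12]$, the accuracy gap between $k$ features and one feature is positive and increasing in $\tau$.

This leaves two questions. First, NAMs are designed for heterogeneous features with nonlinear effects, whereas the optimal rule in the Gaussian model is linear. Does the conclusion depend on that model? Second, the plots in [2] show growth well beyond $\tau=\frac12$. Where does it stop?

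Our contributions are the following.

- We prove a guarantee for **arbitrary** conditionally independent features and mapping functions, on the largest interval valid for all $k\ge2$ (Theorem 1).
- We extend the interval $[0,\frac12]$ to all symmetric features when $k\ge6$. For symmetric i.i.d. features, we find the **exact range for every $k$** (Theorem 2).
- In the model of [2], we reach the rate $0.758\ldots$ for all $k\ge35$ and all signal strengths, and show that this constant is optimal (Theorem 3).

## 2 Related Work

### 2.1 Neural Additive Models and Dropout

Agarwal et al. [1] introduced NAMs together with feature dropout. The closest result to ours is Theorem 1 of [2], whose data model comes from Tsipras et al. [3]. Its proof uses Pascal's identity and estimates of Gaussian increments. We know of no later strengthening. Other analyses concern generalization under dropout [4], its inductive bias [5], and the Bayes risk of Gaussian classification with missing inputs [6].

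### 2.2 Total Variation between Product Measures

Kontorovich [7] bounds the total variation distance between products in terms of the marginal distances, and Avital et al. [8] determine it up to constant factors. Such estimates do not control its derivative in the dropout rate, which is what we need.

Several of our tools are classical. We differentiate product measures as in the Margulis–Russo formula [9], and interpolate between hypotheses by Chernoff's exponential tilting [10]. We also use the Fourier representation of $\min(p,q)$ with a Cauchy weight. It is known for additive kernels [11], reduces to Craig's formula [12] for Gaussians, and has counterparts for symmetric channels [13]. Our extremal example is the erasure channel, which is extremal in other problems on symmetric channels as well [14].

## 3 Methodology

Section 3.1 expresses the slope of the accuracy gap through a leave-one-out quantity. Section 3.2 bounds that quantity for three classes of features.

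### 3.1 Rethinking the Accuracy Gap

Let $y$ be uniform on $\{-1,1\}$ and let $k\ge2$. Given $y$, the features $x_1,\dots,x_k$ are independent, and $x_i$ has law $P_i$ if $y=1$ and $Q_i$ if $y=-1$. Write $s=1-\tau$, and let $u_i\sim\mathcal B(s)$ be independent Bernoulli masks. The maximal training accuracy is

$$\mathcal P(k,\tau)=\sup_{f_1,\dots,f_k}\mathbb P\Big[y\sum_{i=1}^k u_if_i(x_i)>0\Big],$$

where the $f_i$ are measurable and real-valued. As in [2], there is no intercept and a zero score counts as an error. Let $\mathcal P(1,\tau)$ be the same supremum with only one nonzero $f_i$, so that it uses the best single feature. The gap is $\Delta\mathcal P=\mathcal P(k,\tau)-\mathcal P(1,\tau)$.

For a family of $k$ pairs of laws, let $T$ be the total variation distance between the two products. Let $T_{-i}$ be this distance with pair $i$ deleted, and let $t_i$ be the distance within pair $i$. Put

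$$t=\max_it_i,\qquad I=\sum_{i=1}^k(T-T_{-i}).$$

Unless stated otherwise, these symbols refer to the *masked pairs* $(sP_i+\tau\delta_*,\ sQ_i+\tau\delta_*)$, where $*$ is a new symbol for a dropped feature. Finally, let

$$R_k(\tau)=(1-\tau)(1-k\tau^{k-1}).$$

**Lemma 1.** *We have $2\mathcal P(k,\tau)=1-\tau^k+T$ and $2\mathcal P(1,\tau)=s+t$. Moreover,*

$$2\Delta\mathcal P=\tau-\tau^k+T-t,\qquad 2s\,\partial_\tau\Delta\mathcal P=R_k(\tau)-(I-t).\tag{1}$$

For $x_i\sim\mathcal N(\lambda y,\sigma^2)$, put $a=\lambda/\sigma>0$ and $q_j=\Phi(a\sqrt j)$. Lemma 1 gives $\mathcal P(k,\tau)=\sum_{j\ge1}q_j\binom kjs^j\tau^{k-j}$, which is exactly the quantity studied in [2].

The function $R_k$ decreases strictly from $1$ to $0$ on $[0,k^{-1/(k-1)}]$ and is nonpositive afterwards. We can therefore define $\tau_k\in(0,1)$ uniquely by

$$R_k(\tau_k)=m_k,\qquad m_k=\max_{0\le w\le1}\big[kw(1-w)^{k-1}-w\big].\tag{2}$$

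For example, $m_2=\frac18$ and $\tau_2=(3-\sqrt2)/4=0.396\ldots$. We write $\phi$ for the standard normal density and $\rho=\phi(1)=1/\sqrt{2\pi e}$.

### 3.2 Guarantees for Feature Dropout

**1) Arbitrary Features.** We first place no restriction on $P_i$ and $Q_i$.

**Theorem 1 (Feature Dropout Favors Multiple Features under Every Distribution).**

*(a) The gap is positive for all $\tau\in(0,1)$ and strictly increasing on $[0,(3-\sqrt2)/4]$. It is also strictly increasing on $[0,\bar\tau]$ whenever $R_k(\bar\tau)\ge0.562$.*

*(b) The constant $(3-\sqrt2)/4$ cannot be raised for $k=2$. For each $\bar\tau\in(1-2\rho,1)$ and all large $k$, some i.i.d. Bernoulli features have a gap that is not increasing on $[0,\bar\tau]$.*

*Sketch of proof.* We tilt one product law into the other and follow the probability of the optimal decision region. Log-convexity along this path gives

$$(1-t)\,I\le\sqrt{1-T^2}\,\arcsin T<0.562.$$

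A second estimate handles $k\le5$, and (1) then yields (a). The examples in (b) are erasure features and rare binary features. *(The full proof is in the Supplement.)*

**2) Symmetric Features.** Call a feature *symmetric* if a measurable involution exchanges $P_i$ and $Q_i$. This holds whenever $x_i=yz_i$ with $z_i$ independent of $y$, whatever the law of $z_i$. It covers both the Gaussian features and the binary feature in the data model of [2].

**Theorem 2 (Exact Range for Symmetric Features).** *Suppose that all features are symmetric.*

*(a) The gap is strictly increasing on $[0,\bar\tau]$ whenever $R_k(\bar\tau)\ge\frac25$. This includes $[0,\frac12]$ for all $k\ge6$.*

*(b) If the features are i.i.d. given $y$, or have laws $\mathcal N(\lambda_iy,\sigma_i^2)$ with arbitrary parameters, the gap is strictly increasing on $[0,\tau_k]$.*

*(c) In the i.i.d. case, the gap increases strictly to a unique peak and then decreases strictly. For every $k\ge2$, the smallest possible location of this peak is exactly $\tau_k$.*

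*(d) We have $\tau_k>0.51$ for $k\ge4$ and $\tau_k>1-1/e$ for $k\ge10$. Moreover, $\tau_k\to1-1/e$.*

*Sketch of proof.* Symmetry makes the Fourier representation of $T$ real. Then $I$ is an average of the polynomial $\sum_iv_i\prod_{j\ne i}(1-v_j)$, which is affine in each variable and can be maximized at the vertices of a cube. Features that either reveal the label or reveal nothing attain the bound in (b). *(The full proof is in the Supplement.)*

Symmetry is automatic in pairwise ranking, the task underlying AUC. There one sees a positive and a negative example in random order and must guess the order. Feature $i$ has laws $P_i\otimes Q_i$ and $Q_i\otimes P_i$, which a swap exchanges. Theorem 2 thus applies to this task even if the original features are asymmetric.

**3) Gaussian Features.** We now return to the setting of [2].

**Theorem 3 (Optimal Constant for Gaussian Features).** *Let the features be i.i.d. $\mathcal N(\lambda y,\sigma^2)$ given $y$. The gap is positive on $[0,1)$ and strictly concave. For every $a>0$, its peak $\tau^*(k,a)$ satisfies*

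$$\tau^*(k,a)>0.51\quad(k\ge3),\qquad \tau^*(k,a)>1-\rho=0.758\ldots\quad(k\ge35).$$

*The last constant is optimal, since $\inf_{a>0}\tau^*(k,a)\to1-\rho$ as $k\to\infty$.*

*Sketch of proof.* Because $z\phi(z)\le\rho$, the quantity $I$ is at most $\rho+O(1/k)$ at $s=\rho$. The term $t$ in (1) is at least of order $I/\sqrt k$ and absorbs the error. The choice $a_k=(k\rho)^{-1/2}$ gives $\tau^*(k,a_k)\to1-\rho$. *(The full proof is in the Supplement.)*

## 4 Numerical Illustrations

The table evaluates (2), with $\tau_k$ rounded down.

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $m_k$ | 0.1250 | 0.1841 | 0.2193 | 0.2430 | 0.2600 | 0.2977 | 0.3679 |
| $\tau_k$ | 0.396 | 0.467 | 0.515 | 0.550 | 0.577 | 0.638 | 0.632 |

Hence the interval $[0,\frac12]$ of [2] is valid for all symmetric i.i.d. features exactly when $k\ge4$.

### 4.1 Dependence on the Number of Features

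Kim et al. observe in their plots that the range widens with $k$. This does not hold in general. For fixed $k$ and $a\to0$, equation (1) gives $2\Delta\mathcal P\to\tau-\tau^k$ uniformly, so the peak tends to $k^{-1/(k-1)}$. With $a_n=(n\rho)^{-1/2}$, we obtain

$$\tau^*(100,a_n)\to0.954\ldots,\qquad \tau^*(n,a_n)\to0.758\ldots.$$

For large $n$, passing from $100$ to $n$ features of strength $a_n$ therefore shrinks the range.

### 4.2 Limitations

Two constants remain undetermined. As $k\to\infty$, the optimal endpoint lies between $0.438$ and $1-2\rho=0.516\ldots$ for arbitrary features. It lies between $0.6$ and $0.632\ldots$ for symmetric features with different laws.

The convention for zero scores also matters, both here and in [2]. If a zero score earned credit $\frac12$, the gap would be $(T-t)/2$, with slope $(t-I)/(2s)$. For Gaussian features at $\tau=0$, the ratio $I/t$ tends to $k(\sqrt k-\sqrt{k-1})$ as $a\to0$. This exceeds $1$ for $k\ge4$, so the gap would initially decrease for weak signals.

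## 5 Conclusion

Feature dropout increases the reward for using several features under every conditionally independent distribution. We found the optimal universal range of rates, the optimal range for each number of symmetric i.i.d. features, and the optimal limiting range for Gaussian features. It remains open whether $1-2\rho$ is the limiting endpoint for arbitrary features.

## Supplement: Proofs

### Proof for Lemma 1

Let $S$ be the set of retained features and $d_S=\mathrm{TV}(\bigotimes_SP_i,\bigotimes_SQ_i)$, with $d_\emptyset=0$. The masked observation reveals $S$, which is independent of $y$. Hence $T=\mathbb E\,d_S$ and $t_i=s\,d_{\{i\}}$.

Let $\ell_i\in[-\infty,\infty]$ be the log-likelihood ratio of $P_i$ to $Q_i$. Infinite values of opposite signs almost surely do not occur together. Given $S\ne\emptyset$, the best accuracy of any rule is $(1+d_S)/2$, attained by predicting $1$ exactly when $\sum_S\ell_i\ge0$.

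Take $f_i=\max(-n,\min(\ell_i,n))+1/n$. Almost surely, for large $n$, the score is positive if $\sum_S\ell_i\ge0$ and negative otherwise. These functions therefore approach the optimum for all nonempty masks at once. The empty mask has probability $\tau^k$ and accuracy $0$. This proves the formula for $\mathcal P(k,\tau)$, and the same argument applies to one feature.

Now give feature $i$ its own retention probability $s_i$. Then $T$ is affine in $s_i$ and equals $T_{-i}$ at $s_i=0$, so $s_i\partial_{s_i}T=T-T_{-i}$. Thus $s\,\partial_sT=I$. Since $s\,\partial_st=t$, equation (1) follows. ∎

### Preliminary Lemmas for Theorem 1

**Lemma 2.** *Let $g(x)=x^\gamma(1-x)^{1-\gamma}$ with $0<\gamma<1$. If $0<r_0<r_1<1$, $g(r_0)=g(r_1)$ and $W=r_1-r_0$, then*

$$g(r_0)\int_{r_0}^{r_1}\frac{dx}{g(x)}\le\sqrt{1-W^2}\,\arcsin W.$$

*Proof.* By reflection, assume $\gamma\le\frac12$. For $\zeta>0$, let $x_0<\gamma<x_1$ solve $g(x_j)=g(\gamma)e^{-\zeta}$. Put

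$$\delta_j=|x_j-\gamma|,\qquad b_j=x_j(1-x_j),\qquad p_j=\delta_j/b_j,\qquad w=\delta_0+\delta_1.$$

Dots denote derivatives in $\zeta$. Since $p_j=|(\log g)'(x_j)|$, we have $\dot\delta_j=1/p_j$ and

$$\frac{d}{d\zeta}p_j^2=-2(\log g)''(x_j)=2p_j^2+\frac{2\gamma(1-\gamma)}{b_j^2},\qquad p_j(0+)=0.$$

In $g(x)=\sqrt{x(1-x)}\,(x/(1-x))^{\gamma-1/2}$, the second factor is nonincreasing. Hence $b_0\le b_1$. Comparing the two linear equations for $p_j^2$ gives $p_0\ge p_1$. It follows that $\dot\delta_0\le\dot\delta_1$, and so $\delta_0\le\delta_1$. Consequently,

$$w\dot w\le2(\delta_0\dot\delta_0+\delta_1\dot\delta_1)=2(b_0+b_1)=1-w^2-(x_0+x_1-1)^2\le1-w^2.$$

Thus $e^\zeta\sqrt{1-w^2}$ is nondecreasing. Write $c(w)$ for the level $g(x_j)$ at width $w$. We have shown that $c(W)/c(w)\le\sqrt{1-W^2}/\sqrt{1-w^2}$ for $w\le W$. The left side of the lemma equals $\int_0^Wc(W)/c(w)\,dw$, and integration finishes the proof. ∎

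**Lemma 3.** *Every family of $k$ pairs of laws satisfies*

$$I\le T,\qquad(1-t)I\le\sqrt{1-T^2}\,\arcsin T.\tag{3}$$

*Consequently, $I-t\le\min\{0.562,\ \frac{\sqrt k-1}{\sqrt k+1}\}$. For $k=2$, we have $I-t\le\frac18$.*

*Proof.* In this proof, denote the pairs by $(P_i,Q_i)$ and their products by $P,Q$. Replace each pair by $((1-\epsilon)P_i+\epsilon Q_i,\ (1-\epsilon)Q_i+\epsilon P_i)$. All distances converge as $\epsilon\to0$, so we may assume that the log-likelihood ratios $\ell_i$ are bounded. We may also assume $T>0$.

Put $L=\sum_i\ell_i$. For $\theta\in[0,1]$, define

$$Z_i(\theta)=\mathbb E_{Q_i}e^{\theta\ell_i},\qquad dP_{i,\theta}=\frac{e^{\theta\ell_i}}{Z_i(\theta)}dQ_i,\qquad Z=\prod_iZ_i.$$

Since $\min(p,q)\le p^\theta q^{1-\theta}\le\theta p+(1-\theta)q$, we have $1-t\le Z_i\le1$. Let $r(\theta)$ be the probability of $\{L>0\}$ under $\bigotimes_iP_{i,\theta}$. Then $r(1)-r(0)=T$.

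Fix $i$, and let $X=L-\ell_i$ and $h_x(\theta)=P_{i,\theta}(x+\ell_i>0)$. The derivative $h_x'(\theta)$ is the covariance of $\ell_i$ with a nondecreasing function of $\ell_i$, so it is nonnegative. We have

$$T-T_{-i}=\mathbb E_Q\big[e^Xh_X(1)-h_X(0)-(e^X-1)_+\big].$$

For $X\le0$, the bracket is at most $e^X(h_X(1)-h_X(0))$. For $X>0$, it equals $1-h_X(0)-e^X(1-h_X(1))$, which is at most $h_X(1)-h_X(0)$. Since $\min(1,e^X)\le e^{\theta X}$,

$$T-T_{-i}\le\int_0^1\mathbb E_Q\big[e^{\theta X}h_X'(\theta)\big]d\theta=\int_0^1\frac{Z(\theta)}{Z_i(\theta)}D_i(\theta)\,d\theta.$$

Here $D_i(\theta)\ge0$ is the mean of $h_X'(\theta)$ under $\bigotimes_{j\ne i}P_{j,\theta}$. The product rule gives $\sum_iD_i=r'$. Summing over $i$, we obtain

$$I\le\int_0^1r'\,d\theta=T,\qquad(1-t)I\le\int_0^1Zr'\,d\theta.$$

Since $0<r(0)<r(1)<1$, we can choose $\gamma\in(0,1)$ in Lemma 2 so that $g(r(0))=g(r(1))$. The function

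$$Z(\theta)\,g(r(\theta))=\mathbb E_Q[e^{\theta L};L>0]^{\gamma}\ \mathbb E_Q[e^{\theta L};L\le0]^{1-\gamma}$$

is log-convex by Hölder's inequality, and equals $g(r(0))$ at both endpoints. Therefore $Z\le g(r(0))/g(r)$, and Lemma 2 proves (3).

Because $I\le1$, it follows that

$$I-t\le(1-t)I\le\max_{0\le x\le\pi/2}x\cos x<0.562.$$

Next, integrating $\min(pp',qq')\ge\min(p,q)\min(p',q')$ gives $1-T\ge(1-t_i)(1-T_{-i})$. Equivalently,

$$T-T_{-i}\le t_i(1-T_{-i}).\tag{4}$$

Summing and using $I\le T$ gives $I\le t\,[k(1-I)+I]$. Thus

$$I-t\le\frac{kt}{1+(k-1)t}-t\le\frac{\sqrt k-1}{\sqrt k+1},$$

where the maximum is at $t=1/(\sqrt k+1)$. For $k=2$ with $t=t_1\ge t_2$, inequality (4) gives $I-t\le t_2(1-2t)\le\frac18$. ∎

### Proof for Theorem 1

We will repeatedly use that $R_{k+1}(\tau)\ge R_k(\tau)$ when $\tau\le k/(k+1)$.

*(a)* Positivity follows from (1) and $T\ge t$. For $\tau<\tau_2<0.4$, we have:

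- for $k=2$, $R_k(\tau)>\frac18$;
- for $k=3$, $R_k(\tau)>R_3(0.4)=0.312>\frac{\sqrt3-1}{\sqrt3+1}$;
- for $k=4,5$, $R_k(\tau)>R_4(0.4)=0.4464>\frac{\sqrt5-1}{\sqrt5+1}$;
- for $k\ge6$, $R_k(\tau)>R_6(0.4)>0.563$.

By Lemma 3 and (1), $\partial_\tau\Delta\mathcal P>0$ in each case. The same holds for $\tau<\bar\tau$ if $R_k(\bar\tau)\ge0.562$.

*(b)* We construct, for every $k$, an example whose peak is $\tau_k$. Let $x_i=y$ with probability $\epsilon$ and $x_i=0$ otherwise. With $w=s\epsilon$,

$$T=1-(1-w)^k,\qquad t=w,\qquad I=kw(1-w)^{k-1}.$$

By (1), the gap is strictly concave in $\tau$. A maximizer $w_k$ in (2) lies in $[0,1/k]$. Bernoulli's inequality gives $R_k(1-1/k)\le0$, so $1-\tau_k>1/k$. We may therefore take $\epsilon=w_k/(1-\tau_k)$. The slope then vanishes at $\tau_k$, which is the peak. The case $k=2$ proves the first claim.

For the second claim, fix $s_0\in(1-\bar\tau,2\rho)$ and let $p_n(z)=e^{-z}z^n/n!$. Put $z_0=n-\sqrt n$, and let $z_1>n$ satisfy $p_n(z_1)=p_n(z_0)$. Stirling's formula gives $\sqrt n\,p_n(n+b\sqrt n)\to\phi(b)$ locally uniformly in $b$. Hence $(z_1-z_0)p_n(z_0)\to2\rho$. Fix $n\ge2$ for which this product exceeds $s_0$.

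For large $k$, take $P_i=\mathcal B(z_1/(ks_0))$ and $Q_i=\mathcal B(z_0/(ks_0))$. Given the mask, the number of ones is a sufficient statistic. The law of large numbers and Poisson approximation show that, for fixed $s\in(0,1)$,

$$2\Delta\mathcal P\to1-s+V(s),\qquad V(s)=\mathrm{TV}\big(\mathrm{Poi}(z_1s/s_0),\mathrm{Poi}(z_0s/s_0)\big).$$

The event that the count exceeds $n$ gives

$$V(s)\ge\int_{z_0s/s_0}^{z_1s/s_0}p_n(z)\,dz.$$

Equality holds at $s_0$, where the likelihood ratio crosses $1$ at the count $n$. The derivative of the integral at $s_0$ is $(z_1-z_0)p_n(z_0)/s_0>1$. So the limiting gap is strictly larger at some $s_1\in(s_0,1)$ than at $s_0$. The same is true for all large $k$, although $1-s_1<1-s_0<\bar\tau$. ∎

### Preliminary Lemma for Theorem 2

Let $p_i,\bar p_i$ be the densities of $P_i,Q_i$ with respect to $P_i+Q_i$, and define

$$H_i(\xi)=\int\sqrt{p_i\bar p_i}\ e^{\mathrm i\xi\ell_i/2},\qquad v_i(\xi)=s(1-H_i(\xi)).$$

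The integrand is zero where $p_i\bar p_i=0$. Let $C$ be a standard Cauchy variable.

**Lemma 4.** *For symmetric features, $H_i$ is real, and*

$$0\le v_i(\xi)\le\min\big\{2s,\ t_i\sqrt{1+\xi^2}\big\}.$$

*With each $v_i$ evaluated at $C$, we have $t_i=\mathbb Ev_i$, $\ 1-T=\mathbb E\prod_i(1-v_i)$, and*

$$I\le\mathbb E\,F\big(\max_iv_i\big),\qquad F(w)=\max_{1\le j\le k}jw(1-w)^{j-1}.\tag{5}$$

*Proof.* The involution preserves the measure $\sqrt{p_i\bar p_i}\,d(P_i+Q_i)$ and changes the sign of $\ell_i$. So $H_i$ is real, and $|H_i|\le1$ by Cauchy–Schwarz.

For $x\ge0$, we have $\cosh x-\cos\xi x\le\sqrt{1+\xi^2}\sinh x$. Indeed, both sides vanish at $0$, and Cauchy–Schwarz gives $\sinh x+\xi\sin\xi x\le\sqrt{1+\xi^2}\cosh x$. Taking $x=|\ell_i|/2$ yields

$$\frac{p_i+\bar p_i}2-\sqrt{p_i\bar p_i}\cos\frac{\xi\ell_i}2\le\sqrt{1+\xi^2}\,\frac{|p_i-\bar p_i|}2.$$

This also holds where a density vanishes. Integrating and multiplying by $s$ proves the bound on $v_i$.

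Since $\mathbb Ee^{\mathrm iCx}=e^{-|x|}$, positive numbers $p,q$ satisfy

$$\min(p,q)=\sqrt{pq}\ \mathbb Ee^{\mathrm iC\log(p/q)/2}.$$

Applying this to product densities and using Fubini's theorem gives $1-d_S=\mathbb E\prod_{i\in S}H_i(C)$. Averaging over masks gives the formulas for $T$ and $t_i$, and likewise for $T_{-i}$. Hence

$$I=\mathbb E\sum_iv_i\prod_{j\ne i}(1-v_j).$$

This polynomial is affine in each variable, so its maximum on $[0,w]^k$ is at a vertex. At a vertex with $j$ nonzero coordinates it equals $jw(1-w)^{j-1}$. This proves (5). ∎

### Proof for Theorem 2

The slope is positive for $\tau<\tau_2$ by the proof of Theorem 1. In (a) and (b) we may thus assume $\tau\ge\tau_2$, so that $w=\max_iv_i(C)\le2s<1.21$. Since $j2^{1-j}\le1$,

$$F(w)=w\qquad\text{for }\tfrac12\le w\le1.21.\tag{6}$$

*(a)* For $0<w\le\frac12$, maximize over real $j>0$ and use $-\log(1-w)\ge w/(1-w/2)$. This gives

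$$F(w)\le\frac{w}{e(1-w)\log\frac1{1-w}}\le\frac{1+w/2+w^2}{e}\le0.4+0.7w^2.$$

The last step holds because the difference is a quadratic with negative discriminant. For the same reason, $w\le0.4+0.7w^2$. Together with (6) and Lemma 4, we obtain

$$F(w)\le0.4+\min\{0.81,\ 0.7t^2(1+C^2)\}.$$

For $\alpha,\beta\ge0$,

$$\mathbb E\min\{\alpha,\beta(1+C^2)\}\le\frac2\pi\int_0^\infty\min\{\alpha\xi^{-2},\beta\}\,d\xi=\frac4\pi\sqrt{\alpha\beta}.$$

Thus $I\le0.4+\frac4\pi\sqrt{0.567}\,t\le0.4+t$, and (1) applies. For $k\ge6$, we have $R_k(\frac12)\ge R_6(\frac12)=\frac{13}{32}>\frac25$.

*(b)* Substituting $n=k-1$ and $z=(1-w)^n$ in (2) gives

$$m_k=\max_{0\le z\le1}\Big(z-\frac{1-z}n\Big)\cdot n(1-z^{1/n}).$$

Both factors are positive at a maximizer. As $n$ grows, they increase to $z$ and $\log(1/z)$ respectively. Hence $m_k$ increases to $1/e$. It follows that $F(w)\le w+m_k$ on $[0,1]$, and (6) extends this to $[0,1.21]$.

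In both cases of (b), a single index $i_0$ maximizes $v_i(\xi)$ for all $\xi$. This is clear for identical laws. For Gaussians it follows from

$$H_i(\xi)=\exp\Big(-\frac{\lambda_i^2(1+\xi^2)}{2\sigma_i^2}\Big).\tag{7}$$

So (5) gives $I\le m_k+\mathbb Ev_{i_0}=m_k+t$. By (1) and (2), the slope is positive on $[0,\tau_k)$.

*(c)* Write $H=H_1(C)$ and $d=d_{\{1\}}=\mathbb E(1-H)$. Lemma 4 and (1) give

$$2\,\partial_\tau\Delta\mathcal P=1+d-k\tau^{k-1}-k\,\mathbb E\big[(1-H)(\tau+sH)^{k-1}\big].\tag{8}$$

This function of $\tau$ is strictly decreasing for even $k$ and strictly concave for odd $k$. It is positive at $0$ and equals $(1-k)(1+d)<0$ at $1$. In either case it has exactly one zero. By (b), that zero is at least $\tau_k$. The erasure example in the proof of Theorem 1(b) is symmetric and attains $\tau_k$.

*(d)* Recall that $\tau_k>\tau$ exactly when $R_k(\tau)>m_k$. The limit follows from $m_k\to1/e$ and $R_k(\tau)\to1-\tau$.

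The function maximized in (2) is concave on $[0,1/k]$. For $k=4,10,14$, its maximizers are approximately $0.161$, $0.080$ and $0.061$, and evaluation gives

$$m_4<0.22,\qquad m_{10}<0.30,\qquad m_{14}<0.32.$$

At $\tau=0.51$, we have $R_4>0.22$, $R_5>0.32$, and $R_k\ge R_6>0.38>1/e$ for $k\ge6$. Since $m_k$ is increasing, $\tau_k>0.51$ for all $k\ge4$.

At $\tau=1-1/e$, we have $R_{10}>0.30$ and $R_k\ge R_{11}>0.32$ for $k\ge11$. This covers $10\le k\le14$. For $k\ge15$,

$$m_k\le\max_w(k-1)w(1-w)^{k-1}=\Big(1-\frac1k\Big)^k\le e^{-1-1/(2k)}\le\frac1e\Big(1-\frac1{2k+1}\Big).$$

This is below $R_k(1-1/e)$ whenever $k(2k+1)(1-1/e)^{k-1}<1$. That expression is below $0.76$ at $k=15$ and decreases afterwards. ∎

### Proof for Theorem 3

By (7), $0<H<1$. Hence (8) is strictly decreasing and the gap is strictly concave. The gap is positive on $(0,1)$ by Theorem 1, and equals $q_k-q_1>0$ at $\tau=0$.

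**The bound $0.51$.** Theorem 2 covers $k\ge4$. For $k=3$, the slope at $\tau=\frac12$ is $(7q_1-3q_2-3q_3)/4$. We repeat an estimate from [2]. With $x=e^{-a^2/2}$, the derivative of the numerator in $a$ is $(7x-3\sqrt2x^2-3\sqrt3x^3)/\sqrt{2\pi}$. The numerator is therefore minimized at $x=(\sqrt{6+28\sqrt3}-\sqrt6)/6$, where it exceeds $0.1217$. So the slope at $\frac12$ exceeds $0.0304$.

For $s\le\frac12$, the function $U^2(1-sU)$ is increasing on $[0,1]$. Taking $U=1-H$ in (8), we get

$$-\partial_\tau^2\Delta\mathcal P=3\tau+3\,\mathbb E[U^2(1-sU)]\le6\tau.$$

The slope at $0.51$ thus exceeds $0.0304-3(0.51^2-0.5^2)>0$.

**The bound $1-\rho$.** By concavity, it suffices to show that the slope is positive at $s=\rho$. Let $d_j=2\Phi(a\sqrt j)-1$ and $J\sim\mathrm{Bin}(k,s)$. Then

$$t=sd_1,\qquad I=\mathbb E[J(d_J-d_{J-1})],$$

where the term $J=0$ is zero. We bound $I$ in two ways.

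First, $z\phi(z)\le\rho$ gives, for $j\ge2$,

$$j(d_j-d_{j-1})=j\int_{j-1}^j\frac{a\sqrt x\,\phi(a\sqrt x)}x\,dx\le\rho\,j\log\frac j{j-1}\le\rho\Big(1+\frac{1.16}{j+1}\Big).$$

The last step is a direct check for $j=2$. For $j\ge3$ it follows from $\log\frac j{j-1}\le\frac12(\frac1j+\frac1{j-1})$. Using $\mathbb E\frac1{J+1}\le\frac1{(k+1)s}$ and $d_1\le1$, we obtain

$$I\le\rho+\frac{1.16}{k+1}+k\rho(1-\rho)^{k-1}.\tag{9}$$

Second, concavity of $\Phi$ on $[0,\infty)$ gives $d_j-d_{j-1}\le d_1(\sqrt j-\sqrt{j-1})$. Also $j(\sqrt j-\sqrt{j-1})\le\frac12\sqrt{j+3}$. This is an equality for $j=1$, and follows from $j^2\le(j-1)(j+3)$ for $j\ge2$. Jensen's inequality now gives $I\le\frac12d_1\sqrt{k\rho+3}$, that is,

$$t\ge\frac{2\rho}{\sqrt{k\rho+3}}\,I.\tag{10}$$

Combining (9) and (10),

$$I-t\le\rho-\frac{2\rho^2}{\sqrt{k\rho+3}}+\frac{1.16}{k+1}+k\rho(1-\rho)^{k-1}.$$

Since $R_k(1-\rho)=\rho-k\rho(1-\rho)^{k-1}$, the slope is positive provided that

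$$\sqrt{k\rho+3}\,\Big(\frac{1.16}{k+1}+2k\rho(1-\rho)^{k-1}\Big)<2\rho^2.$$

The right side exceeds $0.117$. The left side is below $0.114$ at $k=35$, and both of its terms decrease for $k\ge35$.

**Optimality.** Take $a_k=(k\rho)^{-1/2}$. For fixed $s\in(0,1)$, we have $J/k\to s$ in probability and $t\to0$. By (1),

$$2\Delta\mathcal P\to2\Phi\big(\sqrt{s/\rho}\big)-s.$$

The limit is strictly concave in $s$. Its derivative is $z\phi(z)/s-1$ with $z=\sqrt{s/\rho}$, which vanishes at $s=\rho$. For any small $\eta>0$ and all large $k$, the gap is therefore larger at $s=\rho$ than at $s=\rho\pm\eta$. By concavity, its peak lies between these two points. Hence $\tau^*(k,a_k)\to1-\rho$. Together with the lower bound, this proves $\inf_a\tau^*(k,a)\to1-\rho$. ∎
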